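\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\MOM}{\mathrm{MOM}_K}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{An elementary proof of the minmax MOM risk bounds\\ for Lipschitz and convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chinot, Lecu\'e and Lerasle \cite{CLL} on minmax Median-Of-Means (MOM) estimators under a local Bernstein condition. The assumptions, the number of outliers allowed and the constants in both risk bounds are unchanged. With $K$ blocks, the failure probability improves from $\exp(-K/2016)$ to $\exp(-K/74)$.

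The difficulty is to bound, uniformly over a class of functions, the number of blocks on which an empirical mean is inaccurate. Earlier arguments combine a Lipschitz majorant of the indicator, a concentration inequality, a symmetrization of the blocks and a contraction of the majorant. We replace these four steps by one pointwise inequality, applied to the blocks in turn. The proof is self-contained: the only probabilistic inequalities it quotes are those of Markov, Chebyshev and Jensen.
\end{abstract}

\section{Introduction}

Consider the prediction of an output $Y\in\cY$ from an input $X\in\cX$, where the pair $(X,Y)$ has an unknown law $P$. The candidate predictors form a class $F$ of functions from $\cX$ to an interval $\bar\cY\subset\R$, and the cost of using $f$ is $\ell_f(x,y)=\bar\ell(f(x),y)$. From observations $(X_i,Y_i)_{i=1}^N$, one wishes to approach an oracle $f^*$, that is, a minimizer of the expected cost over $F$. Two structural conditions are in force throughout.

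\begin{Assumption}\label{a:loss}
For some $L>0$, all the maps $u\mapsto\bar\ell(u,y)$, $y\in\cY$, are convex and $L$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{a:convex}
$F$ is a convex set of functions.
\end{Assumption}

The logistic, hinge, Huber and quantile losses are the usual examples. When the design is heavy-tailed or some observations are corrupted, empirical means are unreliable, and medians of means \cite{NY,JVV,AMS} are a standard substitute. They lead to the tournaments of Lugosi and Mendelson \cite{LMtour} and to the minmax MOM estimators of Lecu\'e and Lerasle \cite{LL}. The main theorem of Chinot, Lecu\'e and Lerasle \cite[Theorem~2]{CLL} bounds the estimation error and the excess risk of the latter under Assumptions~\ref{a:loss} and~\ref{a:convex}. It needs only second moments and a Bernstein condition on one sphere. Their analysis was extended to regularized estimators in \cite{CLL2} and put in a general form in Lerasle's lecture notes \cite{Ler}.

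The proof in \cite{CLL} has a deterministic half and a stochastic half. The first uses convexity to reduce the problem to a ball around $f^*$. It is short, and we keep it in condensed form. The second shows that each function in the ball has an accurate empirical excess loss on most blocks. Here \cite{CLL} and \cite[Section~3.4]{Ler} follow a scheme that comes from the small ball method \cite{KM,Men}, and \cite{LMnorm,OR} use close variants. The indicator of an inaccurate block is bounded by a Lipschitz function, and concentration, symmetrization and contraction inequalities are then applied.

We work with the count of inaccurate blocks itself. If $Z$ is its largest value over the ball, we bound $\E\,2^Z$ one block at a time, much as one does for a binomial variable. The idea is as follows. Give each function a score computed from all the blocks but one, and pick a function $g$ with the best score. Since $g$ is independent of the omitted block, that block is rarely inaccurate for $g$. When it is accurate for $g$ and yet raises the best score, it must separate $g$ from a close competitor. The supremum of the empirical process then records a gain, and this gain pays for the increase.

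Section~\ref{s:mom} recalls the estimators and states the theorem, together with the counting inequality behind it. Section~\ref{s:comp} compares the argument with earlier ones. All proofs are in Appendices~\ref{s:proof} and~\ref{s:rad}.

\paragraph*{Notations}
We write $Ph=\E h(X,Y)$ and $\|f\|_{L_2}^2=\E f^2(X)$. The excess loss of $f\in F$ is $\cL_f=\ell_f-\ell_{f^*}$, so that $P\cL_f\ge0$ and $|\cL_f(x,y)|\le L|f(x)-f^*(x)|$. For $r>0$, put $F_r=\{f\in F:\|f-f^*\|_{L_2}\le r\}$. The $\sigma_i$ are independent uniform signs, independent of the data. As in \cite{CLL}, the suprema and estimators that appear are taken to be measurable.

\section{Minmax MOM estimators}\label{s:mom}

\subsection{The estimators}

The indices are divided into two fixed but unknown sets, $\{1,\dots,N\}=\cO\cup\cI$. The outliers, indexed by $\cO$, are arbitrary. The inliers, indexed by $\cI$, need not have a common law.

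\begin{Assumption}\label{a:mom}
The inliers are independent. For every $i\in\cI$ and $f\in F$,
\[
\E(f-f^*)^2(X_i)=\|f-f^*\|_{L_2}^2<\infty
\qquad\text{and}\qquad
\E\cL_f(X_i,Y_i)=P\cL_f\enspace.
\]
\end{Assumption}

Fix a partition of $\{1,\dots,N\}$ into blocks $B_1,\dots,B_K$ of size $N/K$. Let $P_{B_k}h$ be the average of $h(X_i,Y_i)$ over $i\in B_k$, and let $\MOM(h)$ be a median of $P_{B_1}h,\dots,P_{B_K}h$. Any convention may be used when $K$ is even. The minmax MOM estimator is
\begin{equation}\label{e:est}
\hat f\in\argmin_{f\in F}\ \sup_{g\in F}\ \MOM(\ell_f-\ell_g)\enspace.
\end{equation}

\subsection{Theoretical results}

\subsubsection{Setting}

The size of $F$ near the oracle is measured by the local Rademacher averages
\[
\cR_J(r)=\E\sup_{f\in F_r}\Big|\sum_{i\in J}\sigma_i(f-f^*)(X_i)\Big|,\qquad J\subset\cI\enspace.
\]
For $\gamma>0$, let $\tilde r_2(\gamma)$ be any number such that
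\begin{equation}\label{e:fixed}
\tilde r_2(\gamma)\ge\inf\big\{r>0:\ \cR_J(r)\le\gamma r^2|J|\text{ for all }J\subset\cI\text{ with }|J|\ge N/2\big\}\enspace.
\end{equation}
These averages enter the proof only through the following classical fact. Its brief proof is reproduced in Appendix~\ref{s:rad}.

\begin{Lemma}[see \cite{LT}]\label{l:rad}
Under Assumptions~\ref{a:loss} and~\ref{a:mom}, for all $J\subset\cI$ and $r>0$,
\[
\E\sup_{f\in F_r}\sum_{i\in J}\big(P\cL_f-\cL_f(X_i,Y_i)\big)\le2L\,\cR_J(r)\enspace.
\]
\end{Lemma}

The last hypothesis is the local Bernstein condition of \cite{CLL}.

\begin{Assumption}\label{a:bern}
There is $A>0$ such that, with
\[
C_{K,r}=\max\Big(\tilde r_2^2\big(1/(575AL)\big),\ 864A^2L^2\frac KN\Big)\enspace,
\]
every $f\in F$ with $\|f-f^*\|_{L_2}^2=C_{K,r}$ satisfies $\|f-f^*\|_{L_2}^2\le AP\cL_f$.
\end{Assumption}

\subsubsection{Main results}

\begin{Theorem}\label{t:main}
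Suppose that Assumptions~\ref{a:loss}--\ref{a:bern} hold and that $7|\cO|/3\le K\le N$. Then, with probability at least $1-\exp(-K/74)$, the estimator \eqref{e:est} satisfies
\begin{equation}\label{e:bounds}
\|\hat f-f^*\|_{L_2}^2\le C_{K,r}
\qquad\text{and}\qquad
P\cL_{\hat f}\le\frac{2}{3A}\,C_{K,r}\enspace.
\end{equation}
\end{Theorem}

This is \cite[Theorem~2]{CLL} with $74$ in place of $2016$. The condition $|\cO|\le3N/7$ stated there is implied by the range of $K$. The new ingredient is the next inequality, which involves neither the loss nor the geometry of $F$.

\begin{Proposition}\label{p:count}
Let $G_1,\dots,G_m$ be independent real-valued processes indexed by a nonempty set $T$. Suppose that $\E G_k(f)=0$ and $\bP(G_k(f)>1)\le p$ for all $k$ and all $f\in T$. Then $Z=\max_{f\in T}\sum_{k=1}^m\ind{G_k(f)>2}$ satisfies
\[
\E\,2^Z\le\exp\Big(mp+\E\sup_{f\in T}\sum_{k=1}^mG_k(f)\Big)\enspace.
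\]
\end{Proposition}

When $T$ is a single point, this is the familiar bound $\E\,2^Z\le e^{mp}$ for a sum of Bernoulli variables. Uniformity over $T$ adds the expected supremum to the exponent, with constant one.

\section{Comparison with earlier proofs}\label{s:comp}

In the notation of Proposition~\ref{p:count}, the proof in \cite{CLL} and its general form in \cite[Section~3.4]{Ler} control the count in five steps.
\begin{enumerate}
\item The indicator is bounded by a ramp $\phi$, and the sum of the $\phi(|G_k(f)|)$ is centered.
\item The bounded differences inequality compares its supremum with the expected supremum.
\item Symmetrization attaches a random sign to each block.
\item The contraction principle removes $\phi$.
\item The signs on blocks are exchanged for signs on observations. In \cite{CLL}, a second contraction then removes the loss.
\end{enumerate}
The shortest variant known to us is in the proof of \cite[Theorem~2]{LMnorm}. It applies bounded differences to the count and uses the absolute value as a majorant, but it still needs steps 3 to 5. The counting lemma of Oliveira and Resende \cite[Lemma~6.1]{OR} uses Bousquet's inequality in step 2. Depersin \cite{Dep} can treat the indicators directly when the VC-dimension is finite, which Theorem~\ref{t:main} does not assume.

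Here steps 1 to 4 are replaced by the pointwise inequality \eqref{e:key} and one induction over the blocks. Only Lemma~\ref{l:rad} remains of step 5, because the hypothesis \eqref{e:fixed} is expressed with random signs. The discarded tools are not reproved along the way: the proof of Proposition~\ref{p:count} uses no ramp, no independent copy, no random signs and no form of Hoeffding's lemma.

The method has several sources. The deterministic argument is the homogeneity argument of \cite{CLL}. Replacing one summand at a time inside a supremum, with the others frozen into an offset, is the usual way of proving contraction inequalities \cite{LT,Mau}. Potentials that keep the past and average the future appear as relaxations in online learning \cite{RSS}, and bounding an exponential moment by successive conditioning is the standard martingale method \cite{McD}. To our knowledge, what is new is inequality \eqref{e:key} and the direct proof of the counting bound that it gives.

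\section{Conclusion}

The risk bounds of \cite{CLL} for minmax MOM estimators follow from convexity and from an elementary exponential moment bound on the number of inaccurate blocks. That bound asks only for independence, centering and a one-sided tail estimate for each fixed function. It is therefore also available for other procedures based on a majority of blocks.

\appendix
\section{Proof of Theorem~\ref{t:main} and Proposition~\ref{p:count}}\label{s:proof}

Put $r=\sqrt{C_{K,r}}>0$ and $t=r^2/(3A)$, and consider the event
\[
\Omega=\big\{\text{for every }f\in F_r,\ \ (P-P_{B_k})\cL_f\le t\text{ on more than }K/2\text{ blocks}\big\}\enspace.
\]
We show that $\Omega$ implies \eqref{e:bounds}, then prove Proposition~\ref{p:count}, and finally use it to bound $\bP(\Omega^c)$.

\subsection{Deterministic argument}

\begin{Lemma}\label{l:det}
On $\Omega$, the bounds \eqref{e:bounds} hold.
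\end{Lemma}

\begin{proof}
Let $b(f)=P\cL_f-t$ for $f\in F_r$, and $b(f)=2t$ for $f\in F\setminus F_r$. We claim that every $f\in F$ satisfies $P_{B_k}\cL_f\ge b(f)$ on more than $K/2$ blocks. For $f\in F_r$, this is the definition of $\Omega$. Otherwise, let $\lambda=r/\|f-f^*\|_{L_2}\in(0,1)$ and $f_0=f^*+\lambda(f-f^*)\in F$. Then $\|f_0-f^*\|_{L_2}=r$, so $P\cL_{f_0}\ge3t$ by Assumption~\ref{a:bern}. Convexity of the loss gives $\cL_{f_0}\le\lambda\cL_f$ pointwise. Hence $P_{B_k}\cL_f\ge\lambda^{-1}P_{B_k}\cL_{f_0}\ge2t$ on more than $K/2$ blocks, as claimed.

Since $b\ge-t$ on $F$, the claim and the definition of $\hat f$ give
\[
b(\hat f)\le\MOM(\ell_{\hat f}-\ell_{f^*})\le\sup_{g\in F}\MOM(\ell_{f^*}-\ell_g)\le t\enspace.
\]
Therefore $\hat f\in F_r$ and $P\cL_{\hat f}\le2t$, which is \eqref{e:bounds}.
\end{proof}

\subsection{Stochastic argument}

We first treat a single block. The function $a$ below stands for the contribution of the others.

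\begin{Lemma}\label{l:one}
Let $G$ be a process on $T$ with $\E G(f)=0$ and $\bP(G(f)>1)\le p$ for all $f\in T$, and let $H(f)=(\log2)\ind{G(f)>2}$. For every deterministic $a:T\to\R$ that is bounded above,
\[
\E\exp\Big(\sup_T(a+H)\Big)\le\exp\Big(p+\E\sup_T(a+G)\Big)\enspace.
\]
\end{Lemma}

\begin{proof}
Subtracting a constant, we may assume that $\sup a=0$. Let $U=\sup(a+H)\in[0,\log2]$ and $V=\sup(a+G)$. We claim that, for each $g\in T$,
\begin{equation}\label{e:key}
e^U\le1+\ind{G(g)>1}+\big[V-a(g)-G(g)\big]\enspace.
\end{equation}
The bracket is nonnegative, so this holds if $U=0$ or if $G(g)>1$. In the remaining case, $a(g)\le0$ and $G(g)\le1$, so the right-hand side is at least $V$. Moreover, as $U>0$, the supremum defining $U$ may be restricted to those $f$ with $G(f)>2$. Hence $V\ge U+2-\log2\ge e^U$, because $e^u-u$ increases on $[0,\log2]$. This proves \eqref{e:key}.

Taking expectations gives $\E e^U\le1+p+\E V-a(g)$. Let $a(g)\to0$ and use $1+x\le e^x$.
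\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Let $H_k=(\log2)\ind{G_k>2}$ and
\[
S_k=\sup_T\,(H_1+\dots+H_k+G_{k+1}+\dots+G_m),\qquad 0\le k\le m\enspace.
\]
We must show that $\E e^{S_m}\le e^{mp+\E S_0}$, and we may assume that $\E S_0<\infty$. The $G_j$ being independent and centered, Jensen's inequality gives $0\le\E\sup_T\sum_{j>k}G_j\le\E S_0$. So these suprema, and hence all the $S_k$, are integrable.

Write $\E^{(k)}$ for integration over $G_k$ alone, and $\E_k$ for expectation given $G_1,\dots,G_k$. Lemma~\ref{l:one}, applied with $a=\sum_{j<k}H_j+\sum_{j>k}G_j$ held fixed, says that
\[
\E^{(k)}e^{D_k}\le e^p,\qquad\text{where }D_k=S_k-\E^{(k)}S_{k-1}\enspace.
\]
Let $\Phi_k=\E_kS_k$. By independence, $\Phi_k-\Phi_{k-1}=\E_kD_k$, so Jensen's inequality yields
\[
\E_{k-1}e^{\Phi_k}\le e^{\Phi_{k-1}}\,\E_{k-1}e^{D_k}\le e^{p+\Phi_{k-1}}\enspace.
\]
Take expectations and iterate from $\Phi_m=S_m$ down to $\Phi_0=\E S_0$.
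\end{proof}

\subsection{End of the proof of Theorem~\ref{t:main}}

Number the blocks so that those free of outliers are $B_1,\dots,B_m$, and let $J$ be their union. Then $m\ge K-|\cO|\ge4K/7$ and $|J|=mN/K\ge N/2$.

Let $\gamma=1/(575AL)$. For any $s>r$, the set in \eqref{e:fixed} contains some $s_0<s$, since $r\ge\tilde r_2(\gamma)$. The map $f\mapsto f^*+(s_0/s)(f-f^*)$ sends $F_r$ into $F_{s_0}$, so $\cR_J(r)\le(s/s_0)\cR_J(s_0)\le\gamma s^2|J|$. Letting $s\downarrow r$ gives $\cR_J(r)\le\gamma r^2|J|$.

Apply Proposition~\ref{p:count} to $T=F_r$ and
\[
G_k(f)=\frac2t\,(P-P_{B_k})\cL_f,\qquad k=1,\dots,m\enspace.
\]
These processes are independent and centered by Assumption~\ref{a:mom}. Chebyshev's inequality and Lemma~\ref{l:rad} give, respectively,
\begin{gather*}
\bP(G_k(f)>1)\le\frac4{t^2}\cdot\frac KN\,L^2r^2=\frac{36A^2L^2K}{Nr^2}\le\frac1{24}\enspace,\\
\E\sup_{f\in F_r}\sum_{k=1}^mG_k(f)\le\frac{2K}{tN}\cdot2L\gamma r^2|J|=12AL\gamma m=\frac{12m}{575}\enspace.
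\end{gather*}
If $Z<m/8$, every $f\in F_r$ has $G_k(f)\le2$ on more than $7m/8\ge K/2$ blocks, so $\Omega$ holds. Since $\frac{\log2}8-\frac1{24}-\frac{12}{575}=0.0241\ldots>\frac1{42}$, Markov's inequality gives
\[
\bP(\Omega^c)\le2^{-m/8}\,\E\,2^Z\le e^{-m/42}\le e^{-K/74}\enspace.
\]
Together with Lemma~\ref{l:det}, this proves the theorem.\qed

\section{Proof of Lemma~\ref{l:rad}}\label{s:rad}

This is the textbook symmetrization and contraction argument. Let $u_i(f)=\cL_f(X_i,Y_i)$, and let $u_i'$ be the same function built from an independent copy of the inliers. By Jensen's inequality and the symmetry of $u_i'-u_i$, the left-hand side of the lemma is at most
\[
\E\sup_{F_r}\sum_{i\in J}(u_i'-u_i)=\E\sup_{F_r}\sum_{i\in J}\sigma_i(u_i'-u_i)\le2\,\E\sup_{F_r}\sum_{i\in J}\sigma_iu_i\enspace.
\]
For any real functions $a$ and $u$ on $F_r$,
\[
\sup(a+u)+\sup(a-u)=\sup_{f,g\in F_r}\big\{a(f)+a(g)+|u(f)-u(g)|\big\}\enspace.
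\]
Put $v_i(f)=L(f-f^*)(X_i)$, so that $|u_i(f)-u_i(g)|\le|v_i(f)-v_i(g)|$. Conditionally on everything but $\sigma_i$, the identity shows that replacing $u_i$ by $v_i$ cannot decrease the expected supremum. Doing so for each $i\in J$ in turn gives the bound $2\,\E\sup_{F_r}\sum_{i\in J}\sigma_iv_i\le2L\,\cR_J(r)$.\qed

\end{document}
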